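\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathscr M}
\newcommand{\TN}{T_{\rm Ny}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\setlist[enumerate]{label=(\alph*),leftmargin=*}
\title{A Nyquist Threshold for Finite-Horizon Continuous-Time Inverse LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous-time linear quadratic regulator can be identifiable from its optimal trajectories on an arbitrarily short horizon $T$. We show that the amount of noisy data needed for identification has a sharp threshold in $T$. Consider $n$ states, $m$ inputs, $\|A\|\le\Omega$ and an unstructured state weight, with model data and optimal cost bounded polynomially in $n$. If $T\le(1-\delta)\pi n/(m\Omega)$, then for every plant and every cost the local minimax sample complexity of the state weight is exponential in $n/m$, up to a polynomial factor. This holds even when the dynamics and the input weight are known. If $T\ge\pi n/(m\Omega)$ and $n\ge2m$, there are instances whose dynamics and cost are recovered together from polynomially many samples. Under explicit regularity conditions, the sample complexity is the reciprocal of the smallest eigenvalue of the controllability Gramian, up to polynomial and logarithmic factors, and least squares followed by one semidefinite program attains it. For lossless plants with separated frequencies and a fixed number of Gaussian actuators, we determine the threshold of each plant from its modal density, up to a factor $1\pm\delta$ in the horizon and logarithmic factors in the exponent. This last result rests on a vector-valued Ingham inequality for random directions.
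\end{abstract}

\section{Introduction}

Inverse optimal control seeks the objective behind an observed behavior. For the linear quadratic regulator (LQR) the question goes back to Kalman \cite{kalman}. With known dynamics and a finite horizon, uniqueness of the state weight is tied to controllability \cite{zuh,lyh,cao}. Recent work recovers the dynamics as well, in discrete time \cite{geadah,cheng} and in continuous time \cite{ynj}.

Yu, Ni and Jiang \cite{ynj} divide the continuous-time problem into three stages and attach an index to each: $c_X$ for the gain, $c_{AB}$ for the dynamics and $c_{QRH}$ for the cost. Positive indices imply identifiability, and their reciprocals enter the error bounds of an estimator. Two questions remain. How large can these indices be? Does a small index limit every estimator? In discrete time, $m$ inputs need at least $n/m$ steps to reach $n$ states. In continuous time the rank condition does not involve the horizon, so identifiability theory gives no advice on how long a demonstration should be.

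We answer both questions for the cost stage. The relevant time scale is the \emph{Nyquist horizon}
\[
\TN:=\frac{\pi n}{m\Omega},\qquad \|A\|\le\Omega ,
\]
the time in which $m$ signals of bandwidth $\Omega$ carry $n$ real degrees of freedom. There are three contributions.

First, $\TN$ is a sharp threshold (Theorem~\ref{thm:main}). Suppose that the model data and the optimal cost are polynomially bounded and $T\le(1-\delta)\TN$. Then, up to polynomial factors, $c_{QRH}$ is exponentially small in $n/m$ and the sample complexity is exponentially large. This holds at \emph{every} instance, including unstable and nonnormal ones, whose responses are not band-limited. For $T\ge\TN$ and $n\ge2m$, we construct instances whose joint recovery has polynomial sample complexity.

Second, we determine the sample complexity of each regular instance (Theorem~\ref{thm:dual}). Regularity requires polynomial bounds on the transition matrices and on the conditioning of the dynamics and of the input weight. Let $w$ be the smallest eigenvalue of the controllability Gramian. Up to polynomial and logarithmic factors, $c_{QRH}^2$ equals $w$, and accuracy $\varepsilon$ at noise level $\sigma$ costs $\sigma^2/(\varepsilon^2w)$ samples.

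Third, we find the threshold of individual lossless plants with simple frequencies (Theorem~\ref{thm:lossless}). Let $T_k$ be the Nyquist horizon of the most crowded band of $mk+1$ modes. Below $T_k$, every input matrix gives a Gramian eigenvalue that is exponentially small in $k$. Above $T_k$, for fixed $m$ and polynomially separated frequencies, a Gaussian input matrix gives $w\ge Te^{-Ck\log^2n}$ with high probability. Both statements allow a factor $1\pm\delta$ in the horizon.

These results relate to earlier work as follows.
\begin{itemize}
\item We use the model, the residual operator and the formula for $(A,B)$ from \cite{ynj}. The error bounds there contain factors $e^{2T\sup\|A_c\|}$, where $A_c$ is the closed-loop matrix, and there are no lower bounds. Such factors must be removed to obtain polynomial guarantees at $T\ge\TN$. The symmetry test that we use for the input weight comes from \cite{jk}; see also \cite{cao}.
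\item Ill-conditioned Gramians are well documented \cite{sun}. The exponential bounds of \cite{pzb,olshevsky} concern diagonalizable discrete-time systems with clustered spectra. Tsiamis and Pappas \cite{tp} turn weak controllability into lower bounds for system identification on specially constructed plants. Our obstruction needs no spectral assumption and has the optimal constant in the horizon. Optimal actuator design is studied in \cite{tz}, and local minimax rates for entropy-regularized inverse reinforcement learning in \cite{sk}.
\item The count $\Omega T/\pi$ and the density conditions for exponentials are classical \cite{landau,lw,ingham,kahane}; see \cite{ai} for vector families. We borrow the convolution and frequency-removal devices of Kahane and Haraux \cite{kahane,haraux}, and we make the compactness--uniqueness argument of \cite{blr} quantitative. To our knowledge, the extension to arbitrary plants with bounded optimal cost and the inequality for random directions are new.
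\end{itemize}

Section~2 formulates the problem. Section~3 studies conditioning. Section~4 presents the estimator, and Section~5 proves the sample complexity theorems. Section~6 treats two families of benchmark models, and Section~7 concludes.

\noindent\textit{Notation.}
$\|\cdot\|$ is the Euclidean or spectral norm. For functions on $[0,T]$, the norms $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\|\cdot\|_{C^j}$ use the Frobenius norm pointwise. A bar over a function of time denotes its time average. Given a size parameter $\kappa\ge2$, we write $a\lesssim b$ if $a\le\kappa^Cb$ with an absolute exponent $C$.

\section{Preliminaries and Problem formulation}

\subsection{Finite-horizon LQR and conditioning indices}

An instance $\Theta=(A,B,Q,R,\alpha Q)$ consists of the plant $\dot x=Ax+Bu$, with $x\in\R^n$, $u\in\R^m$ and $m\le n$, and the cost
\[
J(x,u)=\alpha\,x(T)^\top Qx(T)+\int_0^T\big(x^\top Qx+u^\top Ru\big)\,dt .
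\]
Here $Q,R\succ0$, $\tr R=m$, and $\alpha\ge0$ is known. The optimal control is $u=-K(t)x$, where $K=R^{-1}B^\top P$ and
\[
-\dot P=A^\top P+PA-PBR^{-1}B^\top P+Q,\qquad P(T)=\alpha Q .
\]
Let $\Phi(t,s)$ be the transition matrix of $A_c=A-BK$. For symmetric $Q',R'$, define
\begin{gather}
P_{Q',R'}(t)=\alpha\,\Phi(T,t)^\top Q'\Phi(T,t)+\int_t^T\Phi(s,t)^\top\big(Q'+K(s)^\top R'K(s)\big)\Phi(s,t)\,ds,\label{eq:P}\\
\M(Q',R')=B^\top P_{Q',R'}-R'K .\notag
\end{gather}
The operator $\M$ is linear and $\M(Q,R)=0$. As in \cite{ynj}, let
\[
c_{AB}=\min_{\|a\|=1}\|a^\top(K-\bar K)\|_2^2,\qquad
c_{QRH}=\min\big\{\|\M(Q',R')\|_2:\ \tr R'=0,\ \|Q'\|_F^2+\|R'\|_F^2=1\big\}.
\]
We also use the index
\[
c_R=\min\big\{\|ZKB-(ZKB)^\top\|_2:\ Z=Z^\top,\ \tr Z=0,\ \|Z\|_F=1\big\},
\]
with $c_R=\infty$ if $m=1$, and the open-loop quantities
\[
W=\int_0^Te^{At}BB^\top e^{A^\top t}dt,\qquad w=\lambda_{\min}(W),\qquad \eta(v)=\max_{0\le t\le T}\|B^\top e^{A^\top t}v\| .
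\]

\begin{definition}
An instance is \emph{$\kappa$-bounded} if $n$, $T$, $1/T$, $\alpha$, $\|A\|$, $\|B\|$, $\|Q^{\pm1}\|$, $\|R^{\pm1}\|$ and $\max_t\|P(t)\|$ are at most $\kappa$. It is \emph{$\kappa$-regular} if, in addition, $c_{AB},c_R\ge1/\kappa$ and $\|e^{\pm At}\|,\|\Phi(t,s)\|\le\kappa$ for all $s,t\in[0,T]$.
\end{definition}

Boundedness implies $\|\Phi(t,s)\|\lesssim1$ for $t\ge s$. Indeed, the optimal trajectory from a unit vector at time $s$ has cost at most $\kappa$, so the $L^2$ norms of $x$, $u$ and $\dot x$ are $\lesssim1$. The two-sided bound on $\Phi$ in the regular case plays the role of the index $c_X$.

\subsection{Observation model}

A \emph{sample} is the value $(x(t),u(t))$ of an optimal trajectory with $\|x(0)\|\le1$, plus independent $\mathcal N(0,\sigma^2I)$ noise.

\begin{problem}
How many samples are needed to recover $(A,B,Q,R)$ to accuracy $\varepsilon\in(0,1/3]$?
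\end{problem}

Our lower bounds apply to an easier task. Let $\mathsf S(\Theta,\varepsilon)$ be the least number of samples with which some procedure estimates the state weight within spectral distance $\varepsilon$, with probability at least $0.9$, for every true weight $Q'$ with $Q\preceq Q'\preceq Q+3\varepsilon I$. The procedure knows $\Theta$ and may choose initial states and sampling times adaptively. Our upper bounds use a single estimator that knows only $T$, $\alpha$ and $\kappa$.

\begin{lemma}\label{lem:poly}
\hfill
\begin{enumerate}
\item A matrix polynomial $g$ of degree at most $d$, where $d\ge1$, satisfies
\[
\|g'\|_\infty\le\frac{2d^2}T\|g\|_\infty,\qquad \|g\|_\infty^2\le\frac{16d^2}T\|g\|_2^2,\qquad \|g\|_\infty^2\le\frac{32d^2}L\sum_{l=0}^L\|g(lT/L)\|_F^2\quad(L\ge8d^2).
\]
\item Let $\|f^{(j)}\|_\infty\le M\Lambda^j$ for all $j\ge0$, where $\Lambda,T,1/T\lesssim1$. Let $p$ be a positive integer with $e^2\Lambda T\le p\lesssim1$. Then the Taylor polynomial $g$ of $f$ of degree $p+2$ satisfies $\|f-g\|_{C^2}\lesssim Me^{-p}$, and
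\[
\|f\|_{C^2}\lesssim\|f\|_2+Me^{-p}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The first bound is Markov's inequality. It shows that $\|g\|_F\ge\|g\|_\infty/2$ on a subinterval of length $T/(4d^2)$, which gives the other two. In (b), use Taylor's theorem and $(\Lambda T)^j/j!\le e^{-j}$ for $j\ge p$. Then apply (a) to $g$.
\end{proof}

Throughout, $p=\lceil\kappa^{C_0}\rceil$ for a large absolute constant $C_0$. All later exponents of $\kappa$ are $O(C_0)$. We may therefore choose $C_0$ so that every term below that is $\lesssim e^{-p}$ is at most $e^{-3\kappa}$.

\section{Conditioning and the Nyquist horizon}

\subsection{The obstruction for arbitrary plants}

We first show that the cost of a weakly reachable direction hardly affects the optimal behavior.

\begin{lemma}\label{lem:invisible}
Let $\Theta$ be $\kappa$-bounded. Suppose that $\min\{1,\eta(v)\}\le\eta_0$ for all unit vectors $v$ in a nonzero subspace $\mathcal V$. Let $0\preceq\Delta\preceq I$ have range in $\mathcal V$, and let primes refer to the state weight $Q+\Delta$. Then
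\[
\|K'-K\|_\infty+\|\Phi'(\cdot,0)-\Phi(\cdot,0)\|_\infty\lesssim\eta_0\|\Delta\| .
\]
Moreover, $c_{QRH}\lesssim\eta_0$ and $\mathsf S(\Theta,\varepsilon)\gtrsim\sigma^2/(\varepsilon\eta_0)^2$.
\end{lemma}

\begin{proof}
Since $Q+\Delta\preceq(1+\kappa)Q$, we have $P'\preceq(1+\kappa)P$. Thus the new instance is $\kappa^3$-bounded. For $s\ge t$,
\begin{equation}\label{eq:duhamel}
\Phi(s,t)=e^{A(s-t)}-\int_t^se^{A(s-r)}BK(r)\Phi(r,t)\,dr .
\end{equation}
Hence $\|v^\top\Phi(s,t)B\|\lesssim\min\{1,\eta(v)\}$ for unit $v$, and $\|B^\top\Phi(s,t)^\top\Delta\|\lesssim\eta_0\|\Delta\|$.

The difference $D=P'-P$ solves $-\dot D=A_c^\top D+DA_c'+\Delta$ with $D(T)=\alpha\Delta$. Therefore
\[
D(t)=\alpha\,\Phi(T,t)^\top\Delta\Phi'(T,t)+\int_t^T\Phi(s,t)^\top\Delta\Phi'(s,t)\,ds .
\]
This bounds $K'-K=R^{-1}B^\top D$. The identity $\Phi'(t,0)-\Phi(t,0)=-\int_0^t\Phi'(t,s)B(K'-K)(s)\Phi(s,0)\,ds$ bounds the trajectories. Formula \eqref{eq:P} likewise gives $\|\M(vv^\top,0)\|_2\lesssim\eta_0$ for a unit $v\in\mathcal V$.

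Now take $\Delta=3\varepsilon vv^\top$. The mean of any sample changes by $\lesssim\varepsilon\eta_0$. By the chain rule, the relative entropy between the two laws of $S$ adaptive samples is $\lesssim S\varepsilon^2\eta_0^2/\sigma^2$. A successful procedure forces total variation distance at least $0.8$, and hence relative entropy at least $1$ by Pinsker's inequality.
\end{proof}

Such directions are produced by prescribing zeros of the function $B^\top e^{A^\top z}v$.

\begin{lemma}\label{lem:zeros}
Let $d,k\ge1$ be integers, $0<r<1$ and $N=\lceil\log\frac{1+r}{1-r}\rceil$. There is a multiset $\mathcal Z\subset(-1,1)$ of $2d+kN$ points, symmetric about $0$, with the following property. If a vector function $g$ is holomorphic near the closed unit disc, vanishes on $\mathcal Z$, and satisfies $\|g(s)\|\le Me^{\pi d|\im s|}$ for $|s|=1$, then $\|g\|\le3M2^{-k}$ on $[-r,r]$.
\end{lemma}

\begin{proof}
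Put $\theta_j=j-(N+1)/2$ and $s_j=\tanh\theta_j$ for $1\le j\le N$, and let
\[
h(s)=\cos(\pi ds)\prod_{j=1}^N\Big(\frac{s-s_j}{1-s_js}\Big)^k .
\]
Let $\mathcal Z$ be the zeros of $h$ in the disc. If $s=\tanh\theta\in[-r,r]$, then $|\theta-\theta_j|\le1/2$ for some $j$. The $j$th quotient equals $\tanh(\theta-\theta_j)$, so $|h(s)|\le2^{-k}$.

For $|s|=1$, the point $z=x+iy=\pi ds$ is at distance at least $\pi/2$ from the zeros of the cosine. From $|\cos z|^2=\cos^2x+\sinh^2y$ we get $|\cos z|^2\ge\max\{1,\sinh^2y\}\ge\frac12\cosh^2y$. Hence $|h(s)|\ge\frac13e^{\pi d|\im s|}$. Apply the maximum principle to $g/h$.
\end{proof}

For an integer $k\ge1$ and $\tau>0$, set
\[
\nu_k(\tau)=\frac\tau\pi+k\Big(4+\log\Big(1+\frac{4\tau}k\Big)\Big).
\]
Since $c\log(1/c)\to0$ as $c\to0$, for each $\delta\in(0,1)$ there is $c_\delta>0$ such that
\begin{equation}\label{eq:count}
\tau/\pi\le(1-\delta)y,\quad 1\le k\le c_\delta y\quad\Longrightarrow\quad\nu_k(\tau)<y .
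\end{equation}

\begin{lemma}\label{lem:band}
Given $\Omega,T>0$ and $k\ge1$, there is a multiset of at most $\nu_k(\Omega T)$ real points with the following property. Every entire vector function $f$ that vanishes there and satisfies $\|f(z)\|\le Me^{\Omega\operatorname{dist}(z,[0,T])}$ obeys $\|f\|\le70Me^{-k/3}$ on $[0,T]$.
\end{lemma}

\begin{proof}
Let $d=\lceil(\Omega T/2+k/4)/\pi\rceil$ and write $\pi d/\Omega=T/2+a$, so that $k/4\le\Omega a\le k/4+\pi$. The function $g(s)=f(T/2+(T/2+a)s)$ satisfies $\|g(s)\|\le Me^{\Omega a}e^{\pi d|\im s|}$ on the unit circle. Apply Lemma~\ref{lem:zeros} with $r=T/(T+2a)$. Then $(1+r)/(1-r)=1+T/a\le1+4\Omega T/k$, so $2d+kN\le\nu_k(\Omega T)$. Finally, $3e^{\pi+k/4}2^{-k}\le70e^{-k/3}$.
\end{proof}

\begin{theorem}[Nyquist obstruction]\label{thm:obstruction}
Let $\Theta$ be $\kappa$-bounded with $\|A\|\le\Omega$, and let $k\ge1$. There is a subspace $\mathcal V\subset\R^n$ of codimension at most $m\nu_k(\Omega T)$ such that $\min\{1,\eta(v)\}\lesssim e^{-k/3}$ for every unit $v\in\mathcal V$.
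\end{theorem}

\begin{proof}
Let $\mathcal V$ consist of the $v$ for which $f(z)=B^\top e^{A^\top z}v$ vanishes on the multiset of Lemma~\ref{lem:band}. Each point imposes $m$ real linear conditions. Let $v\in\mathcal V$ be a unit vector.

Although $e^{At}$ may be exponentially large, \eqref{eq:duhamel} gives $\|e^{A^\top t}v\|\lesssim1+\eta(v)$ on $[0,T]$. Write $f(z)=B^\top e^{A^\top(z-t)}e^{A^\top t}v$, where $t\in[0,T]$ is nearest to $z$. This shows that Lemma~\ref{lem:band} applies with $M\lesssim1+\eta(v)$. Hence $\eta(v)\lesssim(1+\eta(v))e^{-k/3}$. The claim follows from $\min\{1,\eta\}\le2\eta/(1+\eta)$.
\end{proof}

If the optimal cost is allowed to be arbitrarily large, an obstruction persists below half the Nyquist horizon.

\begin{proposition}\label{prop:half}
For every instance with $\|A\|\le\Omega$ and every $k\ge1$, there is a subspace of codimension at most $m\nu_k(2\Omega T)$ whose unit vectors satisfy $\eta(v)\le15\|B\|e^{-k/3}$. The optimal pairs $z=(x,u)$ and $z'$ for the weights $Q$ and $Q+vv^\top$, started at the same state, satisfy
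\[
J(z'-z)\le T(T+\alpha)\|Q^{-1}\|\,\|R^{-1}\|\,\eta(v)^2J(z).
\]
\end{proposition}

\begin{proof}
Let $d=\lceil(2\Omega T+k/2)/\pi\rceil$ and write $\pi d/(2\Omega)=T+a$, so that $k/4\le\Omega a\le k/4+\pi/2$. Put $g(s)=B^\top e^{A^\top(T-(T+a)s^2)}v$. On the unit circle $|1-s^2|=2|\im s|$, so $\|g(s)\|\le\|B\|e^{\Omega a}e^{\pi d|\im s|}$. Apply Lemma~\ref{lem:zeros} with $r^2=T/(T+a)$, for which $(1+r)/(1-r)\le4(1+4\Omega T/k)$. Since $g$ is even, vanishing on $\mathcal Z$ takes at most $d+kN\le\nu_k(2\Omega T)$ vector conditions. This proves the first claim.

Let $(\xi,\mu)=z'-z$, so that $\xi(0)=0$. The two first-order optimality conditions give
\[
J(z'-z)\le J'(z'-z)=-\alpha\,v^\top x(T)\,v^\top\xi(T)-\int_0^Tv^\top x\;v^\top\xi\,dt .
\]
Now use the Cauchy--Schwarz inequality and $|v^\top\xi(t)|^2\le T\eta(v)^2\|\mu\|_2^2\le T\eta(v)^2\|R^{-1}\|J(z'-z)$.
\end{proof}

\subsection{Lossless plants}\label{sec:lossless}

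Let $A=-A^\top$ have simple eigenvalues. Index them by $j=-\frac{n-1}2,\dots,\frac{n-1}2$, in steps of one. Choose orthonormal vectors $\phi_j$ with $A^\top\phi_j=i\omega_j\phi_j$, with $\omega_j$ increasing, and with $\phi_{-j}$ the complex conjugate of $\phi_j$. Real input matrices correspond to families $b_j=B^\top\phi_j\in\mathbb C^m$ in which $b_{-j}$ is the conjugate of $b_j$. For $v=\sum y_j\phi_j$,
\[
v^*Wv=\|f_y\|_2^2,\qquad f_y(t):=\sum_jy_jb_je^{i\omega_jt}.
\]
Let $B^\circ$ be the input matrix with
\[
b_j^\circ=m^{-1/2}\big(e^{2\pi ijl/m}\big)_{l=0}^{m-1}.
\]
Two of these unit vectors are equal if $m$ divides $j-j'$, and are orthogonal otherwise. In particular,
\begin{equation}\label{eq:comb}
\omega_j=\frac{2\pi j}{mT},\quad B=B^\circ\quad\Longrightarrow\quad W=TI,\quad\|A\|=\frac{\pi(n-1)}{mT}.
\end{equation}

For general frequencies and $1\le k<n/m$, define
\[
T_k=\max_j\frac{2\pi k}{\omega_{j+mk}-\omega_j},\qquad g=\min\Big\{1,\ T\min_j(\omega_{j+1}-\omega_j)\Big\}.
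\]
We call $B$ \emph{Gaussian} if its entries are independent standard normal variables. In this subsection, $C$ and $c$ are positive constants that depend only on $m$ and $\delta$.

\begin{lemma}\label{lem:scalar}
Let $0<\delta,g\le1$. Suppose that $\lambda_{j+1}-\lambda_j\ge g$ and $\lambda_{j+k}-\lambda_j\ge2\pi k$ for a finite real sequence. Then its exponentials satisfy
\[
\Big\|\sum_ja_je^{i\lambda_jt}\Big\|_{L^2(0,1+3\delta)}\ge(g/2k)^{Ck}\max_j|a_j| .
\]
\end{lemma}

\begin{proof}
Ingham's inequality \cite{ingham} states that $\int_0^{1+\delta}|\sum a_je^{i\lambda_jt}|^2dt\ge c\sum|a_j|^2$ when all gaps are at least $2\pi$. By duality and scaling, it has the following consequence. For a finite set that contains $0$ and has gaps at least $2\pi k$, there is a measure on $[0,(1+\delta)/k]$, of total variation at most $C$, whose Fourier transform is $1$ at $0$ and vanishes on the rest of the set.

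Fix $j$ and shift the frequencies so that $\lambda_j=0$. Split those with $|\lambda|\ge2\pi k$ into $k$ classes by their index modulo $k$. Adjoin $0$ to each class and take the measure above. At most $2k$ nonzero frequencies remain. For each of them, take the measure with atoms at $0$ and $h=\delta/(2k)$ whose transform is $\xi\mapsto(e^{i\xi h}-e^{i\lambda h})/(1-e^{i\lambda h})$. Its total variation is at most $\pi/(gh)$.

The convolution $\mu$ of all these measures is supported in $[0,1+2\delta]$ and has total variation at most $(2k/g)^{Ck}$. The exponential sum $f$ satisfies $\int f(t+s)\,d\mu(s)=a_j$ for every $t$. Take the $L^2(0,\delta)$ norm in $t$.
\end{proof}

\begin{lemma}\label{lem:anti}
Let $B$ be Gaussian. Let $\psi$ be a real polynomial in the real and imaginary parts of $(b_j)_{j\in S}$, of degree at most two in each $b_j$. Then $\E|\psi(B)|^{-1/8}\le C^{|S|}|\psi(B^\circ)|^{-1/8}$.
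\end{lemma}

\begin{proof}
The pairs $\{b_j,b_{-j}\}$ form independent Gaussian blocks of real dimension at most $2m$, and $\psi$ has degree at most four in each block. For a polynomial $\chi$ of degree at most four in one block, the Carbery--Wright inequality \cite{cw} states that $\Pr(|\chi|\le t(\E\chi^2)^{1/2})\le Ct^{1/4}$. Equivalence of norms gives $|\chi(b)|\le C(\E\chi^2)^{1/2}$ for $\|b\|\le1$. Hence $\E|\chi|^{-1/8}\le C|\chi(b)|^{-1/8}$. Integrate out the blocks one at a time.
\end{proof}

\begin{theorem}[Threshold of a lossless plant]\label{thm:lossless}
Let $A=-A^\top$ have simple eigenvalues, and let $0<\delta<1$ and $1\le k<n/m$.
\begin{enumerate}
\item If $T\le(1-\delta)T_k$, then for every $B$ some unit $v\in\R^n$ satisfies $\eta(v)\le140\|B\|e^{-ck}$.
\item If $T\ge(1+\delta)T_k$ and $B$ is Gaussian, then with probability at least $1-1/n$,
\[
w\ge T\exp\Big(-Ck\log\frac{2k}g\,\log\frac ng\Big).
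\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Some $mk+1$ frequencies lie in a band $[\omega-\Omega',\omega+\Omega']$ with $\Omega'=\pi k/T_k$. For unit $y$ supported on them, $\|e^{-i\omega z}f_y(z)\|\le\|B\|e^{\Omega'|\im z|}$. Let $k'=\lfloor c_\delta k\rfloor$. If $k'\ge1$, then \eqref{eq:count} gives $\nu_{k'}(\Omega'T)<k$. Lemma~\ref{lem:band} thus yields such a $y$ with $\|f_y\|_\infty\le70\|B\|e^{-k'/3}$. This bound is trivial if $k'=0$. Normalize the larger of the real and imaginary parts of $\sum y_j\phi_j$.

(b) Replace $\delta$ by $\delta/5$, rescale time so that $T=1+5\delta$, and halve $g$. Then
\[
\omega_{j+mk}-\omega_j\ge2\pi k,\qquad\omega_{j+1}-\omega_j\ge g .
\]
Put $a=k\log(2k/g)$ and $\ell=\log(n/g)$. Note that $a,\ell\ge\log2$ and $\log a\le C\ell$. Write $\|\cdot\|_{(r)}$ for the norm of $L^2(0,1+r\delta)$.

\emph{Step 1: few small eigenvalues.}
For an interval $S$ of indices, let $G_S$ be the matrix of the form $\|f_y\|_{(3)}^2$ on $\mathbb C^S$. At $B^\circ$, it splits according to the residues modulo $m$. A Gram determinant is a product of squared distances to the spans of the preceding vectors. Lemma~\ref{lem:scalar} therefore gives $\det G_S(B^\circ)\ge e^{-Ca|S|}$. By Lemma~\ref{lem:anti}, $\E(\det G_S)^{-1/8}\le e^{Ca|S|}$.

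Also, $\frac12\tr G_S$ is at most a chi-squared variable with at most $2m|S|$ degrees of freedom, so $\E e^{\tr G_S/8}\le2^{m|S|}$. Let
\[
Y_S=\tr G_S-\log\det G_S=\sum_{\lambda\in\operatorname{spec}G_S}(\lambda-\log\lambda).
\]
The Cauchy--Schwarz inequality gives $\E e^{Y_S/16}\le e^{Ca|S|}$. There are at most $n^2$ intervals. Hence, with probability at least $1-1/n$, all of them satisfy
\begin{equation}\label{eq:Y}
Y_S\le Ca|S|+48\log n .
\end{equation}
We work on this event. Each summand of $Y_S$ is at least $\max\{\lambda/2,-\log\lambda\}$. Taking $S$ to be a singleton gives
\begin{equation}\label{eq:b}
e^{-Ca\ell}\le\|b_j\|\le e^{C\ell},\qquad\text{and hence}\qquad\|f_y\|_{(5)}\le e^{C\ell}\|y\|\ \text{ for all }y .
\end{equation}

\emph{Step 2: a bound in one frequency band.}
Let $q=\lceil C_*a\ell\rceil$, where $C_*\ge2$ will be chosen last. No constant $C$ depends on $C_*$. Put $F=2eq/\delta$, fix $j_0$, and let $S=\{j:|\omega_j-\omega_{j_0}|\le F\}$. We claim that, for large $C_*$,
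\begin{equation}\label{eq:local}
\max_j|y_j|\le e^{3q/4}\|f_y\|_{(4)}\qquad\text{for all }y\in\mathbb C^S .
\end{equation}

We have $|S|\le mF/\pi+mk\le Cq$. Let $\mathcal E$ be the span of the eigenvectors of $G_S$ with eigenvalue below $e^{-q}$. By \eqref{eq:Y}, $\dim\mathcal E\le Y_S/q\le s$ for an integer $s$ with $1\le s\le Ca$.

Let $h=\min\{\delta/s,1/F\}$, so that $h\ge c/q$. Put $z_j=e^{ih\omega_j}$ and $Z=\operatorname{diag}(z_j)_{j\in S}$. The points $z_j$ lie on an arc of length at most $2$. They are at mutual distance at least $4\gamma$, where $\gamma=hg/8$.

Call a polynomial $\chi$ \emph{normalized} if it is a product of at most $s$ factors $\beta_1z-\beta_0$ with $\max\{|\beta_0|,|\beta_1|\}=1$. The moduli of its coefficients sum to at most $2^s$. Since $f_{Zy}(t)=f_y(t+h)$ and $sh\le\delta$,
\begin{equation}\label{eq:shift}
\|f_{\chi(Z)y}\|_{(3)}\le2^s\theta,\qquad\theta:=\|f_y\|_{(4)} .
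\end{equation}
Each factor has modulus at least $\gamma$ at all the $z_j$ except possibly one. For $|\beta_1|\le1/2$ this follows from $|\beta_0|=1$. For $|\beta_1|>1/2$ it follows from the separation of the $z_j$.

The condition $\chi(Z)y\perp\mathcal E$ imposes at most $s$ linear constraints on $s+1$ coefficients. It therefore has a nonzero solution, which can be scaled to be normalized. By \eqref{eq:shift}, $\|\chi(Z)y\|\le2^se^{q/2}\theta$. Outside a set $S'$ of at most $s$ indices we have $|\chi(z_j)|\ge\gamma^s$. Thus
\[
\|y_{S\setminus S'}\|\le(2/\gamma)^se^{q/2}\theta .
\]
For $j\in S'$, apply \eqref{eq:shift} to $\prod_{j'\in S'\setminus\{j\}}(z-z_{j'})$, which removes the other coordinates in $S'$. With \eqref{eq:b}, this gives
\[
\gamma^s|y_j|\,\|b_j\|\le2^s\theta+2^se^{C\ell}\|y_{S\setminus S'}\| .
\]
Since $2/\gamma\le Cq/g$ and $\log q\le C\ell\log C_*$, we conclude that
\[
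\max_j|y_j|\le e^{Ca\ell}(2/\gamma)^{2s}e^{q/2}\theta\le e^{Ca\ell\log C_*}e^{q/2}\theta .
\]
For large $C_*$, the first factor on the right is at most $e^{q/4}$. This proves \eqref{eq:local}.

\emph{Step 3: localization.}
Let $x$ be a unit coefficient vector, and choose $j_0$ with $|x_{j_0}|\ge n^{-1/2}$. Let $\mu$ be the $q$-fold convolution of the uniform probability measure on $[0,\delta/q]$. Its transform $\hat\mu(\xi)=\int e^{i\xi t}d\mu(t)$ satisfies $|\hat\mu(\xi)|\le e^{-q}$ for $|\xi|\ge F$.

Put $y_j=x_j\hat\mu(\omega_j-\omega_{j_0})$. Then $f_y(t)=\int f_x(t+r)e^{-i\omega_{j_0}r}d\mu(r)$, so $\|f_y\|_{(4)}\le\|f_x\|_{(5)}$. The part of $y$ outside $S$ has norm at most $e^{-q}$. Apply \eqref{eq:local} to the part inside $S$ and use \eqref{eq:b}:
\[
n^{-1/2}\le|y_{j_0}|\le e^{3q/4}\big(\|f_x\|_{(5)}+e^{C\ell-q}\big).
\]
For large $C_*$, this forces $\|f_x\|_{(5)}\ge e^{-q}$. Hence $w\ge e^{-2q}$. Undoing the change of time scale multiplies $w$ by at least $T/2$.
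\end{proof}

\subsection{Existence of regular costs}

A large Gramian is useful for joint recovery only if the other stages can be well conditioned at the same time.

\begin{proposition}\label{prop:regular}
Let $A=-A^\top$ and $n\ge2m$, and let $F=[B\ \ AB]$ have full column rank. Suppose that $n$, $T$, $1/T$, $\alpha$, $\|A\|$, $\|B\|$ and $1/\sigma_{\min}(F)$ are at most $\kappa$. Then there is a $Q$ for which $(A,B,Q,I,\alpha Q)$ is $\kappa^C$-regular, with $C$ absolute.
\end{proposition}

\begin{proof}
Let $D=\operatorname{diag}(1,\dots,m)$ and $E=\mathbf 1\mathbf 1^\top/(2m)$, and put
\[
Q_1=(F^\dagger)^\top\begin{bmatrix}D&E\\E&I\end{bmatrix}F^\dagger+I-FF^\dagger .
\]
The block matrix is at least $I/2$, so $Q_1\succ0$ and $\|Q_1^{\pm1}\|\lesssim1$. Define $\Gamma(\tau)=e^{A^\top\tau}Q_1e^{A\tau}$ and $P_1(T-\tau)=\alpha\Gamma(\tau)+\int_0^\tau\Gamma$. Then $B^\top\Gamma(0)B=D$ and $B^\top\Gamma'(0)B=2E$. We first bound from below the two indices of $K_1=B^\top P_1$.

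For a unit vector $a$, the function $\tau\mapsto a^\top(K_1(T-\tau)-\bar K_1)B$ has derivative $a^\top(D+2\alpha E)$ at $0$. This has norm at least $1$. Lemma~\ref{lem:poly}(b) gives $\|a^\top(K_1-\bar K_1)\|_2\gtrsim1$.

Let $Z$ be symmetric and traceless with $\|Z\|_F=1$, and put $G(\tau)=\int_0^\tau[Z,B^\top\Gamma B]$. The commutator $G'(0)=[Z,D]$ controls the off-diagonal entries of $Z$. Given these, $G''(0)=2[Z,E]$ controls the differences of its diagonal entries. Thus $\|G\|_{C^2}\gtrsim1$, and Lemma~\ref{lem:poly}(b) gives $\|G\|_2\gtrsim1$. For any smooth $G$ with $G(0)=0$,
\begin{equation}\label{eq:volterra}
\|\alpha G'+G\|_2^2=\alpha^2\|G'\|_2^2+\alpha\|G(T)\|_F^2+\|G\|_2^2\ge\|G\|_2^2 .
\end{equation}
Hence $\|[Z,K_1B]\|_2\gtrsim1$.

Now take $Q=\beta Q_1$ with $0<\beta\le1$. Comparison with the zero control gives $0\preceq P\preceq\beta P_1$. Variation of constants in the Riccati equation then gives $\|K-\beta K_1\|_\infty\lesssim\beta^2$. Choose $\beta=\kappa^{-C}$ with $C$ large. Then $\sqrt{c_{AB}}\gtrsim\beta$, $c_R\gtrsim\beta$ and $\|\Phi(t,s)\|\le\exp(T\|B\|\|K\|_\infty)\le2$.
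\end{proof}

\begin{remark}\label{rem:F}
The hypothesis on $F$ can be checked on any $2m$ consecutive modes. The rows $\phi_j^\top F=(b_j^\top,i\omega_jb_j^\top)$ form a square matrix $F_0$ with $\sigma_{\min}(F)\ge\sigma_{\min}(F_0)$. For $B=B^\circ$, the matrix $F_0$ is unitarily equivalent to a direct sum of blocks $\left[\begin{smallmatrix}1&i\omega_j\\1&i\omega_{j+m}\end{smallmatrix}\right]$. So $1/\sigma_{\min}(F)$ is polynomial in $\|A\|$ and the inverse frequency gap.

For Gaussian $B$, apply Lemma~\ref{lem:anti} to $|\det F_0|^2$, and use Markov's inequality for this quantity and for $\|B\|_F^2$. With probability at least $1-2/n$, both $\|B\|$ and $1/\sigma_{\min}(F)$ are polynomial in $n$, $\|A\|$ and the inverse gap. The exponent depends on $m$.
\end{remark}

\section{Estimation from sampled noisy trajectory data}

We observe $n$ optimal trajectories, collected as the columns of $X(t)$ and $U(t)$, at the times $lT/L$, $0\le l\le L$. We assume that
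\begin{equation}\label{eq:X0}
\|X(0)\|\le1,\qquad\|X(0)^{-1}\|\le\kappa .
\end{equation}
Since $\Phi(s,t)=X(s)X(t)^{-1}$, formula \eqref{eq:P} can be written in terms of the trajectories:
\begin{equation}\label{eq:Pdata}
P_{Q',R'}(t)=X(t)^{-\top}\Big[\alpha X(T)^\top Q'X(T)+\int_t^T\big(X^\top Q'X+U^\top R'U\big)ds\Big]X(t)^{-1}.
\end{equation}
The estimator follows the stages of \cite{ynj}, with two changes. A polynomial fit replaces local averaging and yields the rate $L^{-1/2}$. Formula \eqref{eq:Pdata} replaces integration of the estimated closed loop and avoids exponential factors in $T$.

\begin{algorithm}\label{alg}
\upshape The inputs are the samples, $T$, $\alpha$ and $\kappa$.
\begin{enumerate}[label=\arabic*.]
\item Fit polynomials $\hat X,\hat U$ of degree $p+2$ to the samples by least squares.
\item Set $\hat K=-\hat U\hat X^{-1}$ and $\hat A_c=\dot{\hat X}\hat X^{-1}$. With $\hat K_0=\hat K-\bar{\hat K}$, set
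\[
\hat B=-\Big(\int_0^T\hat A_c\hat K_0^\top dt\Big)\Big(\int_0^T\hat K_0\hat K_0^\top dt\Big)^{-1},\qquad\hat A=\bar{\hat A}_c+\hat B\bar{\hat K}.
\]
\item Define $\hat P_{Q',R'}$ by \eqref{eq:Pdata} with $\hat X,\hat U$, and put $\hat\M(Q',R')=\hat B^\top\hat P_{Q',R'}-R'\hat K$.
\item Let $(\hat Q,\hat R)$ minimize $\|\hat\M(Q',R')\|_2$ subject to $0\preceq Q'\preceq\kappa I$, $R'\succeq0$ and $\tr R'=m$.
\end{enumerate}
\end{algorithm}

\section{Perturbation analysis and sample complexity}

\subsection{Stability of the reconstruction}

\begin{lemma}\label{lem:stable}
Let $\Theta$ be $\kappa$-regular. For symmetric $Q',R'$ with $\tr R'=0$,
\[
\|R'\|+\|Q'W^{1/2}\|\lesssim\|\M(Q',R')\|_2+e^{-p}\|Q'\| .
\]
\end{lemma}

\begin{proof}
Write $\mu=\|\M(Q',R')\|_2$. The matrix $B^\top P_{Q',R'}B$ is symmetric. Taking the antisymmetric part of $\M(Q',R')B$ gives $\|R'\|_F\le2\|B\|\mu/c_R\lesssim\mu$. By \eqref{eq:P}, $r=\M(Q',0)$ then satisfies $\|r\|_2\lesssim\mu$.

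The matrix $D=P_{Q',0}$ has $B^\top D=r$ and solves
\[
-\dot D=A^\top D+DA+Q'-K^\top r-r^\top K,\qquad D(T)=\alpha Q' .
\]
Let $G(\tau)=\int_0^\tau B^\top e^{A^\top s}Q'e^{As}ds$. Variation of constants and $\|e^{At}\|\le\kappa$ give
\[
\|r(T-\cdot)-\alpha G'-G\|_2\lesssim\|r\|_2 .
\]
By \eqref{eq:volterra}, $\|G\|_2\lesssim\mu$. Since $\|G^{(j)}\|_\infty\lesssim(2\kappa)^j\|Q'\|$ uniformly in $j$, Lemma~\ref{lem:poly}(b) gives $\|G'\|_\infty\lesssim\mu+e^{-p}\|Q'\|$. Finally,
\[
\|Q'W^{1/2}\|_F^2=\int_0^T\|G'(\tau)e^{-A\tau}\|_F^2\,d\tau\lesssim\|G'\|_\infty^2 .\qedhere
\]
\end{proof}

The next bound makes no assumption on $w$. It identifies the part of the state weight that is learned at the parametric rate.

\begin{theorem}[Error propagation]\label{thm:error}
There is an absolute constant $C$ with the following property. Let $\Theta$ be $\kappa$-regular, let \eqref{eq:X0} hold, and let $L\ge\kappa^C(1+\sigma^2)$. With probability at least $0.9$, Algorithm~\ref{alg} is well defined and
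\[
\|\hat A-A\|+\|\hat B-B\|+\|\hat R-R\|+\|(\hat Q-Q)W^{1/2}\|\le\kappa^C\frac\sigma{\sqrt L}+e^{-3\kappa}.
\]
\end{theorem}

\begin{proof}
The pair $(X,PX)$ is $\lesssim1$ on $[0,T]$. It solves the Hamiltonian system, whose constant coefficient matrix has norm $\lesssim1$. Thus Lemma~\ref{lem:poly}(b) applies to $Y=(X,U)$ with $M\lesssim1$. Let $g$ be the Taylor polynomial of $Y$.

On the grid, $\hat Y-g$ is the orthogonal projection of $Y-g$ plus noise onto the polynomials of degree at most $p+2$. The projected noise has expected squared norm $\sigma^2(p+3)n(n+m)$. By Markov's inequality and Lemma~\ref{lem:poly}(a), with probability at least $0.9$,
\[
\|\hat Y-Y\|_{C^1}\lesssim\xi:=\sigma/\sqrt L+e^{-p}.
\]
We have $\|X^{-1}\|_\infty\lesssim1$ and $c_{AB}\ge1/\kappa$. For large $C$, the matrices inverted in Step~2 therefore have inverses of norm $\lesssim1$. With exact data, Step~2 returns $(A,B)$, because $A_c=A-BK$. Hence the errors in $\hat K$, $\hat A_c$, $\hat A$ and $\hat B$ are $\lesssim\xi$. By \eqref{eq:Pdata}, $\|\hat\M-\M\|\lesssim\xi$ in operator norm.

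The true weights are feasible in Step~4, so $\|\hat\M(\hat Q,\hat R)\|_2\le\|\hat\M(Q,R)\|_2\lesssim\xi$. The feasible set has diameter $\lesssim1$, so $\|\M(\hat Q-Q,\hat R-R)\|_2\lesssim\xi$. Apply Lemma~\ref{lem:stable}.
\end{proof}

\subsection{Sample complexity and the threshold}

\begin{theorem}[Sample complexity of a regular instance]\label{thm:dual}
Let $\Theta$ be $\kappa$-regular with $w\ge e^{-\kappa}$, and let $e^{-\kappa}\le\varepsilon\le1/3$. Then
\[
\sqrt w\lesssim c_{QRH}\lesssim\sqrt w,\qquad\mathsf S(\Theta,\varepsilon)\gtrsim\frac{\sigma^2}{\varepsilon^2w}.
\]
Conversely, under \eqref{eq:X0}, Algorithm~\ref{alg} recovers $A,B,Q,R$ within $\varepsilon$, with probability at least $0.9$, from $\lesssim1+\sigma^2/(\varepsilon^2w)$ samples.
\end{theorem}

\begin{proof}
Let $v$ be a unit eigenvector of $W$ for $w$. The function $B^\top e^{A^\top t}v$ has $L^2$ norm $\sqrt w$, so Lemma~\ref{lem:poly}(b) gives $\eta(v)\lesssim\sqrt w$. Lemma~\ref{lem:invisible} now yields $c_{QRH}\lesssim\sqrt w$ and the bound on $\mathsf S$.

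For the other direction, use $\sqrt w\|Q'\|\le\|Q'W^{1/2}\|$ and $w\lesssim1$ in Lemma~\ref{lem:stable} and Theorem~\ref{thm:error}. The remainder terms are absorbed because $e^{-3\kappa}\le\varepsilon\min\{1,\sqrt w\}/2$.
\end{proof}

\begin{remark}
If $w>0$, the conditions $w,\varepsilon\ge e^{-\kappa}$ can be met by enlarging $\kappa$, at the cost of powers of $\log(1/(w\varepsilon))$. The two bounds also refer to the same class of instances. For $\varepsilon\le\kappa^{-C}$, the proof of Lemma~\ref{lem:invisible} shows that every weight in the definition of $\mathsf S$ changes $P$ and $K$ by $\lesssim\varepsilon$. Such a weight gives a $2\kappa$-regular instance.
\end{remark}

\begin{theorem}[Nyquist threshold]\label{thm:main}
Let $\Omega>0$, $\TN=\pi n/(m\Omega)$ and $0<\varepsilon\le1/3$.
\begin{enumerate}
\item For each $\delta\in(0,1)$ there is $c>0$, depending only on $\delta$, such that the following holds. If $T\le(1-\delta)\TN$, then every $\kappa$-bounded instance with $\|A\|\le\Omega$ satisfies
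\[
c_{QRH}\lesssim e^{-cn/m},\qquad\mathsf S(\Theta,\varepsilon)\gtrsim\frac{\sigma^2}{\varepsilon^2}\,e^{2cn/m}.
\]
\item If $T\ge\TN$, $n\ge2m$ and $\alpha\ge0$, there is an instance with $\|A\|\le\Omega$ and $W=TI$ that is $\kappa$-regular for $\kappa=(n+T+1/T+\alpha)^C$, with $C$ absolute. Under \eqref{eq:X0}, Algorithm~\ref{alg} recovers its matrices $A,B,Q,R$ within $\varepsilon$, with probability at least $0.9$, from
\[
\big(\kappa+\log(1/\varepsilon)\big)^C\big(1+\sigma^2/\varepsilon^2\big)
\]
samples.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $k=\lfloor c_\delta n/m\rfloor$. If $k\ge1$, then \eqref{eq:count} gives $m\nu_k(\Omega T)<n$, so the subspace in Theorem~\ref{thm:obstruction} is nonzero. Apply Lemma~\ref{lem:invisible}. If $k=0$, apply that lemma with $\eta_0=1$.

(b) Take the plant \eqref{eq:comb}. Remark~\ref{rem:F} and Proposition~\ref{prop:regular} provide a regular cost. Apply Theorem~\ref{thm:dual} with $\kappa$ increased by $\log(1/\varepsilon)$.
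\end{proof}

\begin{remark}
The transition is narrow. Suppose that $\kappa$, $\Omega$, $1/\sigma$ and $\mathsf S(\Theta,\varepsilon)$ are polynomially bounded in $n$. Theorem~\ref{thm:obstruction}, with $k$ a large multiple of $\log n$, then forces
\[
n/m\le\Omega T/\pi+O(\log^2n).
\]
Also, Lemma~\ref{lem:invisible} bounds the change in the whole gain. Observing the feedback law directly, with noise, therefore does not remove the obstruction.
\end{remark}

\section{Benchmark models}

We evaluate the theory analytically on two families.

\subsection{Damped mass--spring chains}

\begin{corollary}
Let $\Theta$ be $\kappa$-bounded. Suppose that $\|A\|\le\Omega$ and $\|e^{At}\|\le\kappa e^{-\zeta t}$ for all $t\ge0$, where $0<\zeta\le\Omega$. Then, whatever the horizon, $\mathsf S(\Theta,\varepsilon)\gtrsim\sigma^2\varepsilon^{-2}e^{c\zeta n/(m\Omega)}$ with an absolute $c>0$.
\end{corollary}

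\begin{proof}
Apply Lemma~\ref{lem:band} on $[0,\TN/2]$ with $M=\kappa\|B\|$, and use \eqref{eq:count} with $\delta=1/2$. This gives a unit $v$ with $\|B^\top e^{A^\top t}v\|\lesssim e^{-cn/m}$ on that interval. For later times, the same function is $\lesssim e^{-\zeta\TN/2}$. Apply Lemma~\ref{lem:invisible}.
\end{proof}

Extend the two-mass model of \cite{ynj} to $n/2$ masses, with stiffness $1.6I+0.9\mathcal L$ and damping $0.2I+0.12\mathcal L$, where $\mathcal L$ is the path Laplacian. Its modal blocks lie in a fixed compact family of Hurwitz matrices. Hence $\Omega$, $\zeta$ and the overshoot can be chosen independently of $n$. For polynomially bounded data, recovering an unstructured $Q$ on this chain requires $e^{cn/m}$ samples up to a polynomial factor, wherever the actuators are placed.

\subsection{Lossless plants with a spectral density}

Let $\rho$ be a continuous even probability density on $[-\Omega,\Omega]$ that is positive in the interior. Let $A=-A^\top$ have the frequencies defined by $\int_0^{\omega_j}\rho=j/n$, and put
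\[
T_\rho=\frac{2\pi n}m\max\rho .
\]

\begin{corollary}
Fix $\rho$, $m$, $\alpha$ and $\delta\in(0,1)$, and let $n$ be large. The constants $c,C$ below depend only on the fixed data.
\begin{enumerate}
\item If $T\le(1-\delta)T_\rho$, then every $\kappa$-bounded instance with this $A$ has $\mathsf S(\Theta,\varepsilon)\gtrsim\sigma^2\varepsilon^{-2}e^{cn}$.
\item If $T\ge(1+\delta)T_\rho$ and $B$ is Gaussian, then with probability at least $1-3/n$ the following holds. The plant satisfies $w\ge Tn^{-C}$ and carries an $(n+T)^C$-regular cost. Every $\kappa$-regular instance on this plant is recovered as in Theorem~\ref{thm:dual} from $(\kappa+\log(1/\varepsilon))^C(1+\sigma^2/\varepsilon^2)$ samples.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) An interval on which $\rho\ge(1-\delta/2)\max\rho$ contains a fixed fraction of the frequencies. So $T_k\ge(1-\delta/2)T_\rho$ for $k=\lfloor cn\rfloor$, and $T\le(1-\delta/2)T_k$. Use Theorem~\ref{thm:lossless}(a) and Lemma~\ref{lem:invisible}.

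(b) All gaps are at least $1/(n\max\rho)$. Hence $T_1\le T_\rho$ and $g\ge1/m$. Use Theorem~\ref{thm:lossless}(b) with $k=1$, then Remark~\ref{rem:F}, Proposition~\ref{prop:regular} and Theorem~\ref{thm:dual}.
\end{proof}

The uniform density gives $T_\rho=\TN$. The semicircle density gives $T_\rho=4n/(m\Omega)$.

\section{Conclusion}

For polynomially bounded instances, an unstructured state weight is exponentially hard to learn when the horizon is a fixed fraction of $\pi n/(m\Omega)$, and the constant $\pi$ cannot be increased. For regular instances, the sample complexity is governed by the least controllable direction. For lossless plants with Gaussian actuators, it is governed by the modal density.

The results have three limits. The upper bounds need regularity, and the regular costs that we construct have small state weights. The lower bounds do not apply when $Q$ is known to lie in a small family, such as the diagonal matrices. Without a bound on the optimal cost, we prove an obstruction only below $\TN/2$ (Proposition~\ref{prop:half}), and we have not shown that this constant is optimal.

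\end{document}
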